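\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\hess}{\operatorname{Hess}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Rem}{\operatorname{Rem}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Lower Bounds for Stochastic Zeroth-order Riemannian Optimization under Retraction Smoothness}
\author{Claude}
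\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Balasubramanian and Ma showed that $\mathcal{O}(d/\epsilon^4)$ noisy function values suffice to find an $\epsilon$-stationary point on a $d$-dimensional manifold, if every sample function is retraction-smooth and the gradient noise has bounded variance. With the exponential map as retraction, variance reduction lowers this to $\mathcal{O}(d/\epsilon^3)$. We prove that for general retractions their bound is optimal up to one logarithmic factor. This holds for every $d\ge5$ and all sufficiently small $\epsilon$, jointly in the dimension, smoothness, initial gap, variance and accuracy, and even if samples can be reused without limit. The hard instances live on a product of hyperbolic spaces and a flat factor, with a specially constructed retraction and a metric whose scale depends on the accuracy. They also require nearly $\epsilon^{-4}$ stochastic gradients. Finally, we show that the passage from $\epsilon^{-3}$ to $\epsilon^{-4}$ is governed by the acceleration of the retraction. In fixed dimension $d\ge5$, and for a sufficiently large initial gap, we determine this dependence up to the same logarithmic factor.
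\end{abstract}

\section{Introduction}
We study the stochastic problem
\begin{equation}\label{problem}
\min_{x\in\M}\ f(x):=\E_\xi[F(x,\xi)],
\end{equation}
where $\M$ is a $d$-dimensional Riemannian manifold with a retraction $R$, the function $f$ may be nonconvex, and only values of $F$ can be observed. The goal is an $\epsilon$-stationary point, that is, a point with $\|\grad f(x)\|\le\epsilon$.

Li, Balasubramanian and Ma \cite{LBM} analyzed a zeroth-order Riemannian stochastic gradient method, \texttt{ZO-RSGD}, for \eqref{problem}. They assume that almost every sample $F(\cdot,\xi)$ is $L$-retraction-smooth and that $\grad F$ has variance at most $\sigma^2$. If the initial gap is at most $\Delta$ and $\epsilon^2\le\min\{\sigma^2,L\Delta\}$, their Theorem 3.2 gives the oracle complexity
\begin{equation}\label{lbm}
\mathcal{O}\left(dL\Delta\sigma^2/\epsilon^4\right).
\end{equation}
The constant is absolute: the manifold and the retraction enter only through $d$ and $L$.

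There is good reason to expect \eqref{lbm} to be loose. Smoothness is assumed of each sample, and this is the kind of hypothesis under which variance reduction saves a factor $\sigma/\epsilon$, both in Euclidean space \cite{spider} and on manifolds of arbitrary curvature \cite{ZZS,ZYF}. We show that the expectation is wrong. Under the assumptions of \cite[Theorem 3.2]{LBM}, and for $d\ge5$, no algorithm improves \eqref{lbm} by more than a logarithmic factor at small $\epsilon$. Thus retraction smoothness and geodesic smoothness, which give the same guarantees for stochastic gradient descent, lead to different optimal exponents.

\subsection{Related Works}
In Euclidean space, the $\mathcal{O}(d/\epsilon^4)$ bound is due to Ghadimi and Lan \cite{GL}. For stochastic gradients, Arjevani et al.\ \cite{ACD} proved lower bounds of order $\epsilon^{-4}$ when only $f$ is smooth and $\epsilon^{-3}$ under mean-squared smoothness, in a dimension that grows with $1/\epsilon$. For exact gradients, the order $\epsilon^{-2}$ is necessary already in dimension seven \cite{ZLS}.

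The closest result to ours is that of Xia and Yuan \cite{XY}, which follows work of Zhang et al.\ \cite{ZW} on nonsmooth problems over balls. They prove an $\Omega(d/\epsilon^4)$ bound for function values in $\R^d$, with sample reuse, when $d\gtrsim\epsilon^{-2}\log(1/\epsilon)$. Their class requires the mean to be smooth and the samples to be Lipschitz. It does not settle the optimality of \eqref{lbm}, because Euclidean problems with smooth, reusable samples can be solved with $\mathcal{O}(d/\epsilon^3)$ values. As in \cite{XY}, we defeat sample reuse by placing Gaussian noise on the features that carry the signal. Our new task is to do this with uniformly retraction-smooth samples and a dimension that does not grow.

Retraction smoothness was introduced by Boumal, Absil and Cartis \cite{BAC}. Analyses of Riemannian variance reduction typically assume more. Geodesic smoothness is used in \cite{ZZS,ZYF}. Han and Gao \cite{HG} allow retractions, but assume that transported sample gradients are Lipschitz on average. Our result shows that some additional hypothesis is necessary. The use of hyperbolic geometry to hide a minimizer comes from the lower bounds for geodesically convex problems of Hamilton and Moitra \cite{HM} and Criscitiello and Boumal \cite{CB}.

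\subsection{A Motivating Example}
Write the hyperbolic plane as $\R^2$ with metric $dt^2+e^{2t}dy^2$, and let the retraction add coordinates. The function $F((t,y),\xi)=\xi y$ is linear along this retraction, so it is $0$-retraction-smooth however large $\xi$ is. Yet its gradient has norm $|\xi|e^{-t}$. Noise of size $\sigma$ can therefore fade to size $\epsilon$ within distance $\log(\sigma/\epsilon)$, at no cost in smoothness.

Our construction lets one noise variable fade while an independent one grows, and repeats this along every branch of a tree. A gradient estimate made at one level is then of no use a few levels later. The distance needed for fading produces the logarithmic factor in our bound.

\subsection{Main Contributions}
Throughout the paper $\sigma\ge\epsilon$, and
\begin{equation}\label{ell}
\ell:=\log\Big(\frac{\sigma}{\epsilon}+\log\Big(3+\frac{dL\Delta}{\epsilon^2}\Big)\Big).
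\end{equation}
The letters $c,C$ denote positive absolute constants that may change from line to line. Table~\ref{tab} collects the bounds.
\begin{enumerate}
\item In Section~\ref{sec:method}, we construct a retraction on hyperbolic space $\Hy^5$ that makes a whole tree of functions almost linear at once (Proposition~\ref{prop}).
\item In Section~\ref{sec:lower}, we prove that $\Omega(dL\Delta\sigma^2/(\epsilon^4\ell))$ function values, or $\Omega(L\Delta\sigma^2/(\epsilon^4\ell))$ gradients, are necessary when $d\ge5$ and $L\Delta/\epsilon^2\ge C\ell$ (Theorem~\ref{thm:lower}). The manifold, which is not compact, and the retraction depend only on $d$. The scale of the metric also depends on $L/\epsilon$.
\item In Section~\ref{sec:upper}, we adapt SPIDER \cite{spider,ZZS} to retractions whose acceleration is at most $\kappa$ (Theorem~\ref{thm:upper}). For fixed $d\ge5$, $\kappa\ge L/\sigma$ and large enough $\Delta$, the optimal complexity is $\min\{L,\kappa\epsilon\}\Delta\sigma^2/\epsilon^4$ up to the factor $\ell$ (Corollary~\ref{cor}).
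\end{enumerate}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Retraction & Number of function values & Source\\ \hline
arbitrary & $\mathcal{O}(dL\Delta\sigma^2/\epsilon^4)$ & \cite{LBM}\\ \hline
arbitrary & $\Omega(dL\Delta\sigma^2/(\epsilon^4\ell))$ & Theorem~\ref{thm:lower}\\ \hline
acceleration $\le\kappa$ & $\mathcal{O}(d(L+\kappa\sigma)\Delta\sigma/\epsilon^3+d\sigma^2/\epsilon^2)$ & Theorem~\ref{thm:upper}\\ \hline
acceleration $\le\kappa$, where $\kappa\ge L/\sigma$ & $\Omega(\sqrt d\,\min\{L,\kappa\epsilon\}\Delta\sigma^2/(\epsilon^4\ell))$ & Corollary~\ref{cor}\\ \hline
\end{tabular}
\caption{Worst-case complexity over complete $d$-dimensional manifolds, with retraction-smooth samples. The lower bounds require $d\ge5$ and the lower bounds on $\Delta$ given in the statements.}\label{tab}
\end{table}

\section{Preliminaries and Methodology}\label{sec:method}
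We first fix the model and prove an information bound. We then build a family of functions on $\Hy^2$, lift it to $\Hy^5$, and define the retraction.

\subsection{Problem Class and Oracle Model}
Manifolds are smooth, connected and complete. By Nash's theorem they can be viewed as submanifolds of Euclidean space with the induced metric, as in \cite{LBM}.

\begin{definition}[Retraction and acceleration]
A retraction is a smooth map $R:T\M\to\M$ such that each curve $\tau\mapsto R_x(\tau\eta)$ starts at $x$ with velocity $\eta$. Its acceleration $\acc(R)$ is the supremum, over $x$ and unit vectors $\eta$, of the norm of the covariant acceleration of this curve at $\tau=0$.
\end{definition}

For example, $\acc(\Exp)=0$. For a function $g$, write
\[
\Rem[g](x,\eta):=g(R_x(\eta))-g(x)-\langle\grad g(x),\eta\rangle .
\]
A \emph{problem} is a random function $F(\cdot,\xi)$ such that the samples and their mean $f$ are $C^2$ and the following assumptions hold. They are Assumptions 2.1 and 2.3 of \cite{LBM}, together with a bound on the gap at the starting point $x_0$.

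\begin{assumption}[$L$-retraction-smoothness]\label{a1}
For all $\xi$, $x\in\M$ and $\eta\in T_x\M$, we have $|\Rem[F(\cdot,\xi)](x,\eta)|\le\frac L2\|\eta\|^2$.
\end{assumption}
\begin{assumption}\label{a2}
For all $x$, $\E\grad F(x,\xi)=\grad f(x)$ and $\E\|\grad F(x,\xi)-\grad f(x)\|^2\le\sigma^2$. Moreover $f(x_0)-\inf f\le\Delta$.
\end{assumption}

\begin{definition}[Oracles]
Independent samples $\xi_1,\xi_2,\dots$ are drawn and kept hidden. A query is a pair $(x,n)\in\M\times\mathbb{N}$. The zeroth-order oracle returns $F(x,\xi_n)$. The first-order oracle also returns $\grad F(x,\xi_n)$.
\end{definition}

An algorithm knows $\M$, $R$, $x_0$ and all parameters. It may be randomized and adaptive, may use an index $n$ any number of times, and may query and output any points of $\M$. In particular, it need not move along $R$.

\subsection{Adaptive Linear Measurements}
The next lemma uses the Gaussian method of mixtures, familiar from linear bandits \cite{APS}. See \cite{ACDa} for related limits on adaptive sensing.

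\begin{lemma}\label{lem:info}
Let $\theta$ be uniform on a finite set $\Theta$ of Euclidean vectors of norm at most $r$. Let $Z_n=\theta+sg_n$, where $g_1,g_2,\dots$ are independent standard Gaussian vectors, independent of $\theta$. Suppose an algorithm observes $Q$ values $\langle a,Z_n\rangle$, choosing $a$ and $n$ adaptively, and outputs a list of at most $p|\Theta|$ vectors. Then the list contains $\theta$ with probability at most $p\exp(r\sqrt Q/s)$.
\end{lemma}
\begin{proof}
We may assume that $s=1$, that $Q\ge1$, and that the algorithm is deterministic. Replace the $q$-th measurement vector by its normalized component $a_q$ orthogonal to the vectors already used on the same sample. If this component vanishes, set $a_q=0$ and answer with an independent $\mathcal N(0,1)$ variable. No information is lost. Given $\theta$ and the past, the unmeasured components of the $g_n$ are still standard Gaussian, so the $q$-th answer $y_q$ has law $\mathcal N(\langle a_q,\theta\rangle,1)$. For any mean $\vartheta$, the transcript $y\in\R^Q$ therefore has density
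\[
P_\vartheta(y)=P_0(y)\exp\big(\langle\vartheta,b\rangle-\tfrac12\vartheta^\top W\vartheta\big),\qquad b=\sum_q y_qa_q,\quad W=\sum_q a_qa_q^\top .
\]
Here $b$ and $W$ are functions of $y$, and $\operatorname{tr}W\le Q$. Averaging over $\vartheta\sim\mathcal N(0,\lambda^{-1}I)$ gives the probability density
\[
\bar P(y)=P_0(y)\det(I+W/\lambda)^{-1/2}\exp\big(\tfrac12b^\top(W+\lambda I)^{-1}b\big).
\]
We have $\langle\theta,b\rangle-\frac12\theta^\top(W+\lambda I)\theta\le\frac12b^\top(W+\lambda I)^{-1}b$ and $\det(I+W/\lambda)\le e^{Q/\lambda}$. With $\lambda=\sqrt Q/r$, every $\theta\in\Theta$ thus satisfies
\[
P_\theta(y)\le e^{\lambda r^2/2+Q/(2\lambda)}\bar P(y)=e^{r\sqrt Q}\bar P(y).
\]
The success probability is $|\Theta|^{-1}\int\sum_{\theta\in\mathrm{list}(y)}P_\theta(y)\,dy\le pe^{r\sqrt Q}$.
\end{proof}

\subsection{A Tree of Functions on the Hyperbolic Plane}\label{sec:tree}
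Let $\Hy^2=\{z=y+\ii h:h>0\}$ with metric $|dz|^2/h^2$. We write $|\nabla g|$ and $|\nabla^2g|$ for the norms of the Riemannian gradient and Hessian on $\Hy^2$. Then $|\nabla g|=|Dg|$, where $Dg:=h(\partial_y+\ii\partial_h)g$. For $p\in\R$, put
\[
t(z)=-\log h,\qquad \rho_p(z)=-\log|z-p| .
\]
We have $Dt=-\ii$ and $D\rho_p=-h/(\bar z-p)$. The Christoffel symbols are of size at most $1/h$, so
\begin{equation}\label{rho}
|\nabla t|=1,\qquad|\nabla^2t|\le C,\qquad|\nabla\rho_p|=\frac{h}{|z-p|}\le1,\qquad|\nabla^2\rho_p|\le\frac{Ch}{|z-p|}.
\end{equation}
The Busemann function $t-2\rho_p$ has a unit gradient:
\begin{equation}\label{bus}
|Dt-2D\rho_p|=\frac{|h-\ii(y-p)|}{|z-p|}=1.
\end{equation}
We will approximate it by a sum in which each term needs only one more binary digit of $p$.

Fix integers $\Lambda\ge24$ and $T\ge1$, and set
\[
\beta=1/400,\qquad\delta=e^{-\Lambda/3}\le\beta/6,\qquad r_i=e^{-i\Lambda}=\delta^{3i}.
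\]
Let $V=\bigcup_{i=1}^T\{\pm1\}^i$ be the binary tree of depth $T$ without its root. Write $|v|$ for the length of $v$, and $v\preceq u$ if $v\in V$ is a prefix of $u$. Words of length $T$ are \emph{leaves}. Put $p_v=\beta\sum_{j\le|v|}v_jr_j$. Summing geometric series gives
\begin{equation}\label{sep}
|p_u-p_v|\ge\beta r_j\ \text{ if $u_j\ne v_j$},\qquad\quad |p_u-p_v|\le2\beta r_{|v|+1}\ \text{ if $v\preceq u$}.
\end{equation}
The second bound also holds for the empty prefix, with $p_\emptyset=0$.

Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $0\le\chi'\le2$. Define
\[
S_0(\rho)=\int_0^\rho\big[1-\chi(\tau-\Lambda)\big]d\tau,\qquad
S_i(\rho)=\int_0^\rho\big[\chi(\tau-i\Lambda)-\chi(\tau-(i+1)\Lambda)\big]d\tau\quad(i\ge1).
\]
Then $0\le S_i'\le1$ and $|S_i''|\le2$. For $i\ge1$, we have $0\le S_i\le\Lambda$, and $S_i'$ is supported in $[i\Lambda,(i+1)\Lambda+1]$. The function $S_0'$ is supported in $(-\infty,\Lambda+1]$. For $v\in V$ and leaves $u$, set
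\[
\psi=t-2S_0(\rho_0),\qquad\phi_v=S_{|v|}(\rho_{p_v}),\qquad b_u=\psi-2\sum_{v\preceq u}\phi_v .
\]

\begin{lemma}\label{lem:land}
The sets $U_u=\{z:|z-p_u|<r_{T+1}\}$, indexed by leaves, are disjoint. For each leaf $u$, we have $b_u(\ii)=0$ and $b_u\ge-4T\Lambda$, and $|\nabla b_u|\ge3/4$ outside $U_u$.
\end{lemma}
\begin{proof}
Disjointness follows from \eqref{sep} and $\beta r_T\ge2r_{T+1}$. All terms of $b_u$ vanish at $\ii$. Since $t\ge\rho_0\ge S_0(\rho_0)$, we have $\psi\ge-S_0(\rho_0)\ge-\Lambda-1$. This gives the lower bound on $b_u$.

Let $p=p_u$, and let $q_i=p_v$ for the prefix $v$ of $u$ of length $i$, where $0\le i\le T$. For $z\notin U_u$ we have $\rho_p\le(T+1)\Lambda$, so $\sum_{i=0}^TS_i'(\rho_p)=1$. Hence
\[
Db_u=Dt-2D\rho_p-2\sum_{i=0}^T\big[S_i'(\rho_{q_i})D\rho_{q_i}-S_i'(\rho_p)D\rho_p\big].
\]
Suppose the $i$-th bracket is nonzero. Then one of $|z-p|$ and $|z-q_i|$ is at least $r_{i+1}/e$. Since $|p-q_i|\le2\beta r_{i+1}$, both are at least $r_{i+1}/4$. It follows that
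\[
|\rho_{q_i}-\rho_p|\le8\beta,\qquad|D\rho_{q_i}-D\rho_p|=\frac{h|p-q_i|}{|z-p||z-q_i|}\le8\beta ,
\]
so the bracket has modulus at most $24\beta$. Also $\rho_p$ is within distance $1$ of the support of $S_i'$, which is possible for at most two indices $i$. By \eqref{bus}, $|Db_u|\ge1-96\beta\ge3/4$.
\end{proof}

Next we attach to each node a weight, which will determine how its noise grows and fades. For $|v|=i$, let
\[
a_v(z)=\frac{h\,r_i}{(|z-p_v|+r_i)(|z-p_v|+r_{i+1})},\qquad\chi_v=\chi(a_v/\delta-1),\qquad\alpha_v=\chi_va_v .
\]
Thus $\chi_v=0$ where $a_v\le\delta$, and $\chi_v=1$ where $a_v\ge2\delta$. Choose a coloring $\col:V\to\{1,2,3\}$ in which every node differs from its sibling and from its parent. Finally, let
\[
V(z)=\{v\in V:|z-p_v|<3r_{|v|}/\delta\}.
\]

\begin{lemma}\label{lem:weights}
For all $z\in\Hy^2$ and $v\in V$, the following hold.
\begin{enumerate}
\item[(a)] $a_v\le1$, $|\nabla\log a_v|\le3$, and $|\nabla\phi_v|+|\nabla^2\phi_v|+|\nabla\alpha_v|+|\nabla^2\alpha_v|\le Ca_v$.
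\item[(b)] At most one node of each color has $a_v(z)>\delta$.
\item[(c)] If $v\notin V(z)$, then $\phi_v$ and $\chi_v$ vanish on the hyperbolic ball of radius $1$ around $z$.
\item[(d)] $|V(z)|\le2T$ and $\sum_{v\in V(z)}\sqrt{a_v(z)}\le C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $h\le|z-p_v|$, for $|v|=i$ we have
\begin{equation}\label{amin}
a_v\le\min\Big\{\frac h{|z-p_v|},\frac h{r_{i+1}},\frac{r_i}{|z-p_v|}\Big\}\le\min\Big\{1,\frac h{r_{i+1}},\frac{r_i}h\Big\}.
\end{equation}

For part (a), note that $\rho\mapsto\log(e^{-\rho}+r)$ has first and second derivatives bounded by $1$ for every $r>0$. By \eqref{rho}, $|\nabla\log a_v|\le3$ and $|\nabla^2\log a_v|\le C$. The bounds on $\alpha_v$ follow, because the derivatives of $\chi_v$ vanish unless $a_v\le2\delta$. The derivatives of $\phi_v$ vanish unless $r_{i+1}/e\le|z-p_v|\le r_i$. In that region $a_v\ge h/(8|z-p_v|)$, and \eqref{rho} gives the claim.

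For part (b), suppose $a_u(z),a_v(z)>\delta$, with $u\ne v$ and $i=|u|\le j=|v|$. By \eqref{amin}, $\delta r_{i+1}<h<r_j/\delta$, which forces $j\le i+1$. Again by \eqref{amin},
\[
|p_u-p_v|<2h/\delta<2r_j/\delta^2=2\delta r_{j-1}\le\beta r_{j-1}.
\]
By \eqref{sep}, $u$ and $v$ agree in their first $j-1$ letters. They are therefore siblings, or parent and child, and have different colors.

For part (c), \eqref{rho} shows that $|z-p_v|$ changes by a factor of at most $e$ on the ball. So it exceeds $r_{|v|}/\delta$ there, which gives $\phi_v=0$ and $a_v<\delta$.

For part (d), two nodes $u,v\in V(z)$ of length $i$ satisfy $|p_u-p_v|<6r_i/\delta\le\beta r_{i-1}$, so they are siblings. Hence $V(z)$ has at most two nodes per level. The square root of the right side of \eqref{amin} decays geometrically in $i$ on both sides of the level where $r_i\approx h$, so its sum over $i$ is at most $C$.
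\end{proof}

\subsection{The Linearizing Retraction}
We now add one dimension for each color. The retraction will use these dimensions to cancel Taylor remainders.

\begin{proposition}\label{prop}
There are an absolute constant $C_0\ge1$ and a retraction $R$ on $\Hy^5$, with $\acc(R)\le C_0$, that have the following property. For all integers $\Lambda\ge24$ and $T\ge1$, there are a point $o$, smooth functions $\Psi$ and $(\Phi_v)_{v\in V}$, and disjoint sets $\Omega_u$ indexed by the leaves, such that:
\begin{enumerate}
\item[(a)] Near each point, all but at most $2T$ of the $\Phi_v$ vanish, and $\sum_v\|\grad\Phi_v\|^2\le C_0$.
\item[(b)] For each leaf $u$, the function $B_u=\Psi-2\sum_{v\preceq u}\Phi_v$ satisfies $B_u(o)-\inf B_u\le C_0T\Lambda$, and $\|\grad B_u\|\ge1/2$ outside $\Omega_u$.
\item[(c)] For all $x\in\Hy^5$ and all $\eta\in T_x\Hy^5$,
\[
|\Rem[\Psi](x,\eta)|\le C_0\|\eta\|^2,\qquad\sum_{v\in V}|\Rem[\Phi_v](x,\eta)|\le C_0e^{-\Lambda/6}\|\eta\|^2 .
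\]
\end{enumerate}
\end{proposition}
\begin{proof}
We first treat one pair $(\Lambda,T)$, and combine all pairs at the end.

Use Fermi coordinates $x=(z,w)\in\Hy^2\times\R^3$ around a totally geodesic plane, and put $r=|w|$. Write a tangent vector as $\eta=(\zeta,\omega)$. Let $|\zeta|$ be the $\Hy^2$-norm of $\zeta$, and let $\omega_\parallel,\omega_\perp$ be the parts of $\omega$ parallel and orthogonal to $w$. The metric of $\Hy^5$ is
\begin{equation}\label{metric}
\|\eta\|^2=\cosh^2r\,|\zeta|^2+|\omega_\parallel|^2+\frac{\sinh^2r}{r^2}|\omega_\perp|^2\ \ge\ (1+r^2)|\zeta|^2+|\omega|^2 .
\end{equation}
With an absolute constant $K$ chosen below, define
\[
\Psi=\psi(z)+K\sqrt{1+|w|^2},\qquad\Phi_v=\phi_v(z)+\alpha_v(z)\,w_{\col(v)},\qquad o=(\ii,0),\qquad\Omega_u=U_u\times\R^3 .
\]

\emph{Part (a).} Lemma~\ref{lem:weights}(a) and \eqref{metric} give
\[
|\langle\grad\Phi_v,\eta\rangle|\le Ca_v\big((1+r)|\zeta|+|\omega|\big)\le Ca_v\|\eta\| .
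\]
Now apply Lemma~\ref{lem:weights}(c),(d), using $a_v^2\le\sqrt{a_v}$.

\emph{Part (b).} Let $e_1,e_2,e_3$ be the standard basis of $\R^3$. Then
\[
B_u=b_u(z)+K\sqrt{1+|w|^2}-2\langle A(z),w\rangle,\qquad A=\sum_{v\preceq u}\alpha_ve_{\col(v)} .
\]
By Lemma~\ref{lem:weights}, $|A|\le\sqrt3$ and $|\nabla A|\le C$. Choose an absolute $r_*\in(0,1]$ so small that, for $z\notin U_u$ and $r\le r_*$, the $z$-derivative and Lemma~\ref{lem:land} give
\[
\|\grad B_u\|\ge(3/4-Cr_*)/\cosh r_*\ge1/2 .
\]
Let $K=6/r_*$. For $r\ge r_*$, the derivative along the unit vector $(0,w/r)$ is at least $Kr_*/\sqrt2-2\sqrt3>1/2$. Finally, $B_u(o)=K$ and $B_u\ge b_u\ge-4T\Lambda$.

\emph{The retraction.} We begin with the auxiliary retraction
\[
R^0_x(\eta)=(z',w+\omega),\qquad z'=\Exp_z\big(\zeta/\sqrt{1+|\zeta|^2}\big).
\]
The point $z'$ is within distance $\min\{1,|\zeta|\}$ of $z$, and the argument of $\Exp_z$ differs from $\zeta$ by at most $|\zeta|^2$. So if $|\nabla g|,|\nabla^2g|\le H$ on the unit ball around $z$, then for every $\zeta$,
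\begin{equation}\label{taylor}
|g(z')-g(z)|\le H|\zeta|,\qquad|g(z')-g(z)-dg_z(\zeta)|\le2H|\zeta|^2 .
\end{equation}
Let $E_v=\Phi_v(R^0_x(\eta))-\Phi_v(x)-\langle\grad\Phi_v(x),\eta\rangle$. Explicitly,
\begin{align*}
E_v={}&\big[\phi_v(z')-\phi_v(z)-d\phi_v(\zeta)\big]+w_{\col(v)}\big[\alpha_v(z')-\alpha_v(z)-d\alpha_v(\zeta)\big]\\
&+\omega_{\col(v)}\big[\alpha_v(z')-\alpha_v(z)\big].
\end{align*}
This vanishes for $v\notin V(z)$. By Lemma~\ref{lem:weights}(a), $a_v$ is within a factor $e^3$ of $a_v(z)$ on the unit ball around $z$. Hence \eqref{taylor} and \eqref{metric} give
\begin{equation}\label{Ev}
|E_v|\le Ca_v(z)\big((1+r)|\zeta|^2+|\zeta||\omega|\big)\le Ca_v(z)\|\eta\|^2 .
\end{equation}
Now define
\begin{equation}\label{retr}
R_x(\eta)=(z',\,w+\omega-\gamma),\qquad\gamma=\gamma(x,\eta)=\sum_{v\in V}\frac{\chi_v(z')}{a_v(z')}\,E_v\,e_{\col(v)} .
\end{equation}
The map $\gamma$ is smooth. At most three of its terms are nonzero, by Lemma~\ref{lem:weights}(b), so
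\begin{equation}\label{gam}
|\gamma|\le C\big((1+r)|\zeta|^2+|\zeta||\omega|\big)\le C\|\eta\|^2 .
\end{equation}
In particular $R$ is a retraction.

\emph{Part (c).} By \eqref{rho}, $\psi$ has bounded gradient and Hessian. The function $\sqrt{1+|w|^2}$ and its Euclidean gradient are $1$-Lipschitz. So \eqref{taylor} and \eqref{gam} give
\[
|\Rem[\Psi]|\le C|\zeta|^2+K|\omega|^2/2+K|\gamma|\le C\|\eta\|^2 .
\]
For $\Phi_v$ we have the identity
\begin{equation}\label{cancel}
\Rem[\Phi_v]=E_v-\alpha_v(z')\gamma_{\col(v)}=\big(1-\chi_v(z')^2\big)E_v .
\end{equation}
The second equality is clear if $\chi_v(z')=0$. Otherwise it holds because $v$ is the only node of its color that contributes to $\gamma$. The right side of \eqref{cancel} vanishes unless $v\in V(z)$ and $a_v(z')<2\delta$. In that case $a_v(z)\le2e^3\delta$, so $a_v(z)\le C\sqrt{\delta a_v(z)}$. By \eqref{Ev} and Lemma~\ref{lem:weights}(d),
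\[
\sum_v|\Rem[\Phi_v]|\le C\sqrt\delta\,\|\eta\|^2=Ce^{-\Lambda/6}\|\eta\|^2 .
\]

\emph{Acceleration.} Let $\|\eta\|=1$. By continuity we may assume $r>0$. Put $\dot r=\langle\omega,w\rangle/r$ and $\nu=|\omega_\perp|/r$. The $z$-component of $\tau\mapsto R^0_x(\tau\eta)$ has zero acceleration in $\Hy^2$ at $\tau=0$. In the metric $dr^2+\sinh^2r\,g_{S^2}+\cosh^2r\,g_{\Hy^2}$, the radial, spherical and $\Hy^2$ components of the acceleration of this curve have norms
\[
\big|(r-\sinh r\cosh r)\nu^2-\sinh r\cosh r\,|\zeta|^2\big|,\qquad
2\Big(\coth r-\frac1r\Big)|\dot r|\,\nu\sinh r,\qquad
2|\dot r||\zeta|\sinh r .
\]
By \eqref{metric}, each of $|\dot r|$, $\nu\sinh r$ and $|\zeta|\cosh r$ is at most $1$. The functions $(\sinh r\cosh r-r)/\sinh^2r$ and $\coth r-1/r$ are bounded. So all three norms are at most $C$.

Passing from $R^0$ to $R$ adds the vector $(0,-\partial_\tau^2\gamma(x,\tau\eta)|_{\tau=0})$ to the acceleration. By the first bound in \eqref{gam}, its Euclidean length is at most $C(1+r)/\cosh r$. Its Riemannian length is therefore at most $C(1+r)\tanh(r)/r\le C$.

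\emph{One retraction for all pairs.} By \eqref{sep} and \eqref{amin}, $\chi_v(z')\ne0$ implies $|z'|<1/4$. Enumerate the pairs $(\Lambda,T)$, and move the construction for the $n$-th pair by the isometry $(z,w)\mapsto(z+n,w)$. Its correction $\gamma^{(n)}$ then vanishes unless $|z'-n|<1/4$. Use $\gamma=\sum_n\gamma^{(n)}$ in \eqref{retr}. This sum is locally finite and has at most one nonzero term, so it is smooth and satisfies \eqref{gam}. Identity \eqref{cancel} still holds for the $n$-th construction, because $\alpha_v(z')\neq0$ forces $\gamma=\gamma^{(n)}$. All the estimates above are therefore unchanged.
\end{proof}

\section{Oracle Complexity of Stochastic Zeroth-order Riemannian Optimization}

\subsection{The Lower Bound for General Retractions}\label{sec:lower}
For $d\ge5$, let $m=\lfloor d/5\rfloor$ and $\M_d=(\Hy^5)^m\times\R^{d-5m}$. Let $R$ act by the retraction of Proposition~\ref{prop} on each hyperbolic factor and by addition on the flat factor. Then $\acc(R)\le C_0$. Rescaling the metric does not affect the fact that $R$ is a retraction.

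\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds. Let $d\ge5$, $\sigma\ge\epsilon>0$ and $L\Delta/\epsilon^2\ge C\ell$, with $\ell$ as in \eqref{ell}. Then the metric of $\M_d$ can be multiplied by a constant, depending only on $d$ and $L/\epsilon$, so that $\acc(R)\le C\sqrt dL/\epsilon$ and the following is true for some starting point $x_0$. For every algorithm that makes at most
\[
c\,\frac{dL\Delta\sigma^2}{\epsilon^4\,\ell}\quad\text{zeroth-order queries,}\qquad\text{or at most}\qquad c\,\frac{L\Delta\sigma^2}{\epsilon^4\,\ell}\quad\text{first-order queries,}
\]
there is a problem satisfying Assumptions~\ref{a1} and~\ref{a2} on which its output $\hat x$ has $\|\grad f(\hat x)\|>\epsilon$ with probability at least $9/10$.
\end{theorem}
\begin{proof}
\emph{Parameters.} Let $C_1=8C_0$ and $X=3+dL\Delta/\epsilon^2$, and set
\[
s=\frac{\sigma}{4\sqrt{C_1}\,\epsilon},\qquad J=2\sqrt{\log\frac{X\sigma}\epsilon},\qquad
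\Lambda=\max\Big\{24,\Big\lceil6\log\frac{J\sigma}\epsilon\Big\rceil\Big\},\qquad
T=\Big\lfloor\frac{L\Delta}{16C_1^2\epsilon^2\Lambda}\Big\rfloor .
\]
Then $sJe^{-\Lambda/6}\le1$. Since $J\sigma/\epsilon\le2e^{3\ell/2}$ and $\ell\ge\log2$, we have $\Lambda\le C\ell$. So the hypothesis on $\Delta$, with a large enough constant, ensures $T\ge12$. Moreover
\begin{equation}\label{budget}
Q_*:=\frac{mTs^2}{400}\ge c\,\frac{dL\Delta\sigma^2}{\epsilon^4\ell}.
\end{equation}

\emph{The problems.} Let $x_1,\dots,x_m$ be the hyperbolic components of $x\in\M_d$. The starting point has all these components equal to $o$. For an array $Z=(Z_{jv})_{j\le m,\,v\in V}$, define
\[
G(x,Z)=\sum_{j=1}^m\Big[\Psi(x_j)+\sum_{v\in V}Z_{jv}\Phi_v(x_j)\Big].
\]
To a tuple of leaves $(u^1,\dots,u^m)$ associate the array $\theta$ with $\theta_{jv}=-2$ if $v\preceq u^j$, and $\theta_{jv}=0$ otherwise. These arrays form a set $\Theta$ of $2^{mT}$ vectors of norm $2\sqrt{mT}$, and $G(x,\theta)=\sum_jB_{u^j}(x_j)$.

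Let $g$ be a standard Gaussian array, and let $\xi_{jv}$ be $s$ times the truncation of $g_{jv}$ to $[-J,J]$. The $\xi_{jv}$ are independent and centered, with variance at most $s^2$. Proposition~\ref{prop} gives
\[
|\Rem[G(\cdot,\theta+\xi)]|\le C_0\big(1+(2+sJ)e^{-\Lambda/6}\big)\sum_j\|\eta_j\|^2\le\frac{C_1}2\|\eta\|^2 .
\]
It also shows that $\grad G(x,\theta+\xi)$ has variance at most $C_1ms^2$, and that $G(\cdot,\theta)$ has initial gap at most $C_1mT\Lambda$.

Now multiply all lengths by $\lambda$, and let $F(x,\xi)=\nu\,G(x,\theta+\xi)$, where
\[
\lambda=\frac{4C_1\epsilon}{L\sqrt m},\qquad\nu=\frac{16C_1\epsilon^2}{Lm}.
\]
Gradient norms are multiplied by $\nu/\lambda=4\epsilon/\sqrt m$. The smoothness constant becomes $C_1\nu/\lambda^2=L$. The variance is at most $16C_1\epsilon^2s^2=\sigma^2$, and the gap is at most $\nu C_1mT\Lambda\le\Delta$. Thus Assumptions~\ref{a1} and~\ref{a2} hold for every $\theta\in\Theta$. The acceleration becomes at most $C_0/\lambda\le C\sqrt dL/\epsilon$.

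\emph{A stationary point identifies most leaves.} By Proposition~\ref{prop}(b),
\[
\|\grad f(x)\|^2\ge\frac{4\epsilon^2}m\,\#\{j:x_j\notin\Omega_{u^j}\}.
\]
Let $\mathcal L(x)$ be the set of $\theta\in\Theta$ for which this count is at most $m/4$. If $\hat x$ is $\epsilon$-stationary, then $\theta\in\mathcal L(\hat x)$. The sets $\Omega_u$ are disjoint, so an element of $\mathcal L(x)$ is determined by its set of exceptional indices and by the leaves at those indices. Hence
\begin{equation}\label{list}
|\mathcal L(x)|\le2^m2^{mT/4}\le2^{-mT/2}|\Theta| .
\end{equation}

\emph{The Gaussian experiment.} Draw $\theta$ uniformly from $\Theta$. First run the algorithm with each $\xi_n$ replaced by its untruncated version $sg_n$. The manifold, the retraction, the starting point, $\Psi$ and the $\Phi_v$ do not depend on $\theta$. So a zeroth-order query is one linear measurement of $Z_n=\theta+sg_n$, and a first-order query is $d+1$ such measurements. By \eqref{budget}, if the constant $c$ in the theorem is small enough, the algorithm makes $Q\le Q_*$ measurements. Lemma~\ref{lem:info} and \eqref{list} give
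\[
\Pr\big(\theta\in\mathcal L(\hat x)\big)\le2^{-mT/2}\exp\big(2\sqrt{mTQ}/s\big)\le2^{-mT/2}e^{mT/10}\le e^{-0.24\,T}\le0.09 .
\]

\emph{Truncation.} Say that a query $(x,n)$ touches the entry $(g_n)_{jv}$ if $\Phi_v$ or its gradient is nonzero at $x_j$. By Proposition~\ref{prop}(a), each query touches at most $2mT$ entries. A query is determined by $\theta$, the algorithm's own randomness and the entries touched earlier. Conditionally on these, each newly touched entry is standard Gaussian. Since $mT\le X$ and $s\le\sigma/\epsilon$, the probability that some touched entry lies outside $[-J,J]$ is at most
\[
2mTQ_*\cdot2e^{-J^2/2}=\frac{(mTs)^2}{100}\Big(\frac{\epsilon}{X\sigma}\Big)^2\le0.01 .
\]
Outside this event, the truncated and untruncated runs coincide. The success probability on the actual problems, averaged over $\theta$, is therefore at most $1/10$. It is then at most $1/10$ for some $\theta\in\Theta$.
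\end{proof}

\subsection{Retractions with Bounded Acceleration}\label{sec:upper}
We next show that variance reduction does work when the acceleration is much smaller than $L/\epsilon$. The reason is that retraction smoothness then implies a gradient-dependent bound on the Hessian.

\begin{lemma}\label{lem:hess}
Let $\acc(R)\le\kappa$, and let $g$ be $C^2$ and $L$-retraction-smooth. Let $x'=\Exp_x(\eta)$ with $\kappa\|\eta\|\le1$, and let $P$ be parallel transport along this geodesic. Then
\begin{align*}
\|\grad g(x')-P\grad g(x)\|&\le2\big(L+\kappa\|\grad g(x)\|\big)\|\eta\|,\\
g(x')-g(x)-\langle\grad g(x),\eta\rangle&\le\big(L+\kappa\|\grad g(x)\|\big)\|\eta\|^2 .
\end{align*}
\end{lemma}
\begin{proof}
For a unit vector $e$, the second derivative of $g(R_x(\tau e))$ at $\tau=0$ has modulus at most $L$. It equals $\hess g[e,e]$ plus the inner product of $\grad g$ with the acceleration. Hence $\|\hess g\|_{\rm op}\le L+\kappa\|\grad g\|$ everywhere. Gr\"onwall's inequality along the geodesic, together with $e^a-1\le2a$ for $a\in[0,1]$, gives the first bound. Integrating it gives the second.
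\end{proof}

Algorithm~\ref{alg} is a finite-difference version of Riemannian SPIDER \cite{ZZS,ZYF}. In Euclidean space, SPIDER with normalized or clipped steps is known to tolerate bounds of the type in Lemma~\ref{lem:hess} \cite{CZLL,RLDJ}. We include a proof to obtain the dependence on $\kappa$. For an orthonormal basis $e_1,\dots,e_d$ of $T_x\M$, let
\[
g_\mu(x,\xi)=\sum_{l=1}^d\frac{F(R_x(\mu e_l),\xi)-F(x,\xi)}{\mu}\,e_l .
\]
This costs $d+1$ queries, and Assumption~\ref{a1} gives $\|g_\mu(x,\xi)-\grad F(x,\xi)\|\le L\mu\sqrt d/2$.

\begin{algorithm}[ht]
\caption{Zeroth-order SPIDER for a retraction of acceleration at most $\kappa\le L/\epsilon$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\epsilon_1=\epsilon/40$, $A=1+\kappa\sigma/L$, $\tau=\epsilon_1/L$, $q=\lceil\sigma/(A\epsilon)\rceil$, $N=\lceil L\Delta/\epsilon_1^2\rceil$, $n_1=\lceil\sigma^2/\epsilon_1^2\rceil$, $n_2=\lceil36A^2q\rceil$ and $\mu=\epsilon_1/(qL\sqrt d)$.
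\FOR{$k=0$ {\bfseries to} $N-1$}
\STATE If $q$ divides $k$, let $\bar g_k$ be the mean of $g_\mu(x_k,\xi)$ over $n_1$ fresh samples.
\STATE Otherwise, let $\bar g_k$ be $P\bar g_{k-1}$ plus the mean of $g_\mu(x_k,\xi)-Pg_\mu(x_{k-1},\xi)$ over $n_2$ fresh samples. Here $P$ is parallel transport along the previous step.
\STATE Set $\tau_k=\tau\min\{1,\sigma/\|\bar g_k\|\}$ and $x_{k+1}=\Exp_{x_k}(-\tau_k\bar g_k/\|\bar g_k\|)$. If $\bar g_k=0$, set $\tau_k=0$ and $x_{k+1}=x_k$.
\ENDFOR
\STATE Output a uniformly random point $\hat x$ among $x_0,\dots,x_{N-1}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\acc(R)\le\kappa$, $\sigma\ge\epsilon$ and $L\Delta\ge\epsilon^2$. Under Assumptions~\ref{a1} and~\ref{a2}, an $\epsilon$-stationary point can be found with probability at least $1/2$ using
\[
\mathcal{O}\left(\frac{d(L+\kappa\sigma)\Delta\sigma}{\epsilon^3}+\frac{d\sigma^2}{\epsilon^2}\right)
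\]
zeroth-order queries.
\end{theorem}
\begin{proof}
By \cite[Theorem 3.2]{LBM}, a random iterate of \texttt{ZO-RSGD} satisfies $\E\|\grad f\|^2\le\epsilon^2/2$ after the number of queries in \eqref{lbm}. With Markov's inequality, this proves the claim when $\kappa\ge L/\epsilon$. So assume $\kappa\le L/\epsilon$ and run Algorithm~\ref{alg}. Then $\kappa\tau\le1/2$ and $A\le2\sigma/\epsilon$.

Let $\tilde g_k$ follow the same recursion as $\bar g_k$, with the same points and samples but with exact sample gradients. Then $\|\bar g_k-\tilde g_k\|\le qL\mu\sqrt d=\epsilon_1$. Put $Y_k=\tilde g_k-\grad f(x_k)$. If $q$ divides $k$, then $\E\|Y_k\|^2\le\epsilon_1^2$.

If $q$ does not divide $k+1$, then $Y_{k+1}-PY_k$ is conditionally centered. By Lemma~\ref{lem:hess} and Minkowski's inequality, its conditional second moment is at most
\[
\frac{4\tau_k^2}{n_2}\big(L+\kappa\sigma+\kappa\|\grad f(x_k)\|\big)^2\le\frac4{n_2}\Big(2A\epsilon_1+\frac{\|Y_k\|}2\Big)^2\le\frac{32A^2\epsilon_1^2+2\|Y_k\|^2}{n_2}.
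\]
The first inequality uses $\|\grad f(x_k)\|\le\|\bar g_k\|+\epsilon_1+\|Y_k\|$, $\tau_k\|\bar g_k\|\le\tau\sigma$ and $\kappa\tau\sigma=(A-1)\epsilon_1$. As long as $\E\|Y_k\|^2\le2\epsilon_1^2$, a step thus adds at most $\epsilon_1^2/q$ to this expectation. By induction, $\E\|Y_k\|^2\le2\epsilon_1^2$ for all $k$. So $\mathcal E_k:=\|\bar g_k-\grad f(x_k)\|$ has mean at most $3\epsilon_1$.

The mean $f$ is also $L$-retraction-smooth. Lemma~\ref{lem:hess} gives
\begin{align*}
f(x_{k+1})-f(x_k)&\le-\tau_k\|\bar g_k\|+\tau_k\mathcal E_k+\tau_k^2\big(L+\kappa\|\bar g_k\|+\kappa\mathcal E_k\big)\\
&\le-\frac\tau2\min\{\|\bar g_k\|,\sigma\}+2\tau\mathcal E_k+\tau\epsilon_1 .
\end{align*}
Summing over $k$ shows that the average of $\E\min\{\|\bar g_k\|,\sigma\}$ is at most $2\Delta/(\tau N)+14\epsilon_1\le16\epsilon_1$. Hence $\E\min\{\|\grad f(\hat x)\|,\sigma\}\le19\epsilon_1$. As $\sigma\ge\epsilon$, Markov's inequality bounds the failure probability by $19/40$.

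The number of queries is at most $(d+1)\big((N/q+1)n_1+2Nn_2\big)$. Since $\sigma/(A\epsilon)\le q\le3\sigma/(A\epsilon)$, this is $\mathcal{O}(dNA\sigma/\epsilon+d\sigma^2/\epsilon^2)$, as claimed.
\end{proof}

Theorem~\ref{thm:upper} also explains the rescaling in Theorem~\ref{thm:lower}. For a fixed metric and a fixed retraction of finite acceleration, for instance on a compact manifold, the complexity is $\mathcal{O}(\epsilon^{-3})$ as $\epsilon\to0$. The constant must then depend on the retraction, and we can say how.

Fix $d,L,\Delta,\sigma,\epsilon$. Let $\mathcal Q(\kappa)$ be the least number of zeroth-order queries with which an algorithm succeeds with probability at least $1/2$ on every problem, maximized over $d$-dimensional manifolds, retractions with $\acc(R)\le\kappa$, and starting points.

\begin{corollary}\label{cor}
Let $d\ge5$, $\sigma\ge\epsilon$ and $\kappa\ge L/\sigma$, and put $L_\kappa=\min\{L,\kappa\epsilon\}$. If $L_\kappa\Delta/\epsilon^2\ge C\sqrt d\,\ell$, then
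\[
c\,\frac{\sqrt d}{\ell}\cdot\frac{L_\kappa\Delta\sigma^2}{\epsilon^4}\ \le\ \mathcal Q(\kappa)\ \le\ C\,d\cdot\frac{L_\kappa\Delta\sigma^2}{\epsilon^4}.
\]
\end{corollary}
\begin{proof}
For $\kappa\ge L/\epsilon$, the upper bound is \eqref{lbm}. Otherwise it follows from Theorem~\ref{thm:upper}, because $L+\kappa\sigma\le2\kappa\sigma$ and $L_\kappa\Delta\ge\epsilon^2$.

For the lower bound, let $C'\ge1$ be the constant $C$ of Theorem~\ref{thm:lower}, and apply that theorem with $L'=L_\kappa/(C'\sqrt d)$ in place of $L$. Since $L'\le L$, the samples are $L$-retraction-smooth and the logarithmic factor does not increase. The acceleration is at most $C'\sqrt dL'/\epsilon\le\kappa$. The hypothesis on $\Delta$ holds if the constant in the corollary is at least $C'^2$.
\end{proof}

\section{Conclusions}
We have shown that the $\mathcal{O}(dL\Delta\sigma^2/\epsilon^4)$ guarantee for \texttt{ZO-RSGD} is optimal under its own assumptions up to the logarithmic factor $\ell$, whenever $d\ge5$, $\sigma\ge\epsilon$ and $L\Delta/\epsilon^2\ge C\ell$. Retraction smoothness of the samples is therefore not enough for the $\epsilon^{-3}$ rate of variance reduction, with either function values or gradients. A bound on the acceleration of the retraction restores that rate.

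We do not know whether the factor $\ell$ can be removed, or whether the lower bound holds for $d\le4$ or on compact manifolds. The factor $\sqrt d$ between the two sides of Corollary~\ref{cor} also remains open.

\end{document}
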